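# A Sharp Smoothness Law for Residual Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks (ResNets) have been observed to interpolate more smoothly than multilayer perceptrons (MLPs), especially when their blocks are moderately attenuated. Function spaces cannot account for this, because the ReLU neural tangent kernels (NTKs) of the two models generate the same space. We determine, up to absolute constants, how smoothness depends on the architecture. Give a ResNet with $L$ blocks of weight $\alpha$ the effective depth $\tau=L\alpha^2/(2+\alpha^2)$, and give an MLP the effective depth $\tau=L$. We prove that the largest Lipschitz constant of the NTK interpolation of a regular target, over all training sets, is of order $\tau+1/\tau$ in every dimension $d\ge4$. The test error per unit distance from the training set obeys the same law. Thus an MLP loses a factor of order $L$, excessive attenuation is also harmful, and the loss stays bounded exactly when $\alpha\asymp L^{-1/2}$. The law extends to decreasing block weights, and its upper bound to every convex loss and weight decay.

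## 1 Introduction

Skip connections (He et al., 2016) are usually credited with making deep networks easier to optimize. Tirer, Bruna and Giryes (2021) proposed that they also change which function is learned. They computed the NTK (Jacot et al., 2018) of a ResNet and found experimentally that its interpolations are smoother than those of an MLP. The gap grew with the depth and with moderate attenuation of the blocks.

Their analytical evidence concerns the input Jacobian after training. At width $n$ they bound its norm by $2(1+2\sqrt{n/d})$ times $(1+9\alpha)^L$ for the ResNet, and times $3^{L-1}$ for the MLP. Both are upper bounds, both diverge with the width, and both are exponential in the depth. Later, Belfer et al. (2021) showed that the two NTKs have the same reproducing kernel Hilbert space (RKHS). That space contains functions that are not Lipschitz, so a bound on the RKHS norm does not control the Jacobian.

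**Contribution.** We prove matching upper and lower bounds for the Jacobian of the NTK interpolation, with constants that do not depend on the depth, the block weights, the dimension or the number of samples. Its worst case $\Lambda$ is of order $\tau+1/\tau$ (Theorem 4). For example:

| Architecture | Order of $\Lambda$ |
|---|---|
| MLP, or ResNet with $\alpha=1$ | $L$ |
| ResNet whose $\ell$th block has weight $\ell^{-1/2}$ | $\log L$ |
| ResNet with $\alpha=L^{-1/2}$ | $1$ |
| ResNet with $\alpha=L^{-1}$ | $L$ |

No interpolation method can improve the third row by more than a constant factor. The separation also holds for typical data: on $N$ random inputs the slope of the MLP is at least of order $L^2/(L+N)$, so it needs order $L^2$ samples or more to be as smooth as the ResNet is at every sample size (Theorem 5).

The proof approximates the NTKs of all these architectures by one explicit family of kernels. For that family we find an exact weighted positivity property, which replaces the RKHS norm. All results concern the infinite-width predictor with inputs on the sphere, and the upper bounds assume noiseless labels.

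## 2 Background and Related Work

Inputs lie on $\mathbb S^{d-1}$, $d\ge2$, with the geodesic distance, and $u=\langle x,x'\rangle$. The ResNet has the blocks
$$x^{(\ell+1)}=x^{(\ell)}+\frac{\alpha_\ell}{\sqrt n}V^{(\ell)}\,\mathrm{ReLU}\Big(\frac1{\sqrt n}W^{(\ell)}x^{(\ell)}\Big),\qquad \ell=0,\dots,L-1,$$
a linear input layer and a linear readout. All weights start as standard Gaussians and all are trained. Put
$$p_\ell=\frac{\alpha_\ell^2}{2+\alpha_\ell^2},\qquad \tau_\ell=\sum_{i<\ell}p_i,\qquad \tau=\tau_L .$$
Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. Starting from $z_0=\Theta_0=u$, define
$$z_{\ell+1}=(1-p_\ell)z_\ell+p_\ell\kappa_1(z_\ell),\qquad \Theta_{\ell+1}=\big(1-p_\ell+p_\ell\kappa_0(z_\ell)\big)\Theta_\ell+p_\ell\kappa_1(z_\ell).\tag{1}$$
With $D_\ell=\prod_{i=\ell}^{L-1}(1-p_i+p_i\kappa_0(z_i))$, we get
$$\Theta:=\Theta_L=uD_0+\sum_\ell p_\ell\kappa_1(z_\ell)D_{\ell+1}=\sum_{j\ge0}b_ju^j,\qquad \Theta(1)=1+\tau.\tag{2}$$

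This is the NTK up to a scalar. Indeed, Theorem 2 of Tirer et al. (2021), whose computation is unchanged when $\alpha$ depends on $\ell$, gives a positive multiple of
$$z_L+uD_0+\sum_\ell p_\ell D_{\ell+1}\big(\kappa_1(z_\ell)+z_\ell\kappa_0(z_\ell)\big).$$
Summing the identity $z_{\ell+1}D_{\ell+1}-z_\ell D_\ell=p_\ell D_{\ell+1}(\kappa_1(z_\ell)-z_\ell\kappa_0(z_\ell))$ shows that this equals $2\Theta$. For $p_\ell\equiv1$, (1) is the recursion of the MLP with $L$ hidden layers. Throughout, we assume
$$1\ge p_0\ge\dots\ge p_{L-1}>0,\qquad p_0\le\tau/2.\tag{3}$$
This covers the MLP and every constant $\alpha>0$ as soon as $L\ge2$.

For a finite set $X=\{x_1,\dots,x_N\}$, let $I_Xf=\sum_i\nu_i\Theta(\langle\cdot,x_i\rangle)$ be the function of this form that equals $f$ on $X$. It is the limit of training in the NTK regime from a zero initial output. For another kernel $K$ we write $I_X^Kf$.

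To measure the regularity of a target, expand it as $f(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$. For $J=1,2,4,\dots$, write $j\sim J$ if $J\le j+1<2J$, and put $\|T\|_J^2=\sum_{j\sim J}\|T_j\|_F^2$. Taking the infimum over expansions, define
$$\|f\|_{\mathcal B}=\inf\sum_JJ\,\|T\|_J\ \le\ \sum_j(j+1)\|T_j\|_F .$$
Since $x\mapsto x^{\otimes j}$ is $\sqrt j$-Lipschitz, $\mathrm{Lip}(f)\le\sqrt2\|f\|_{\mathcal B}$. The class $\mathcal B$ contains the RKHS of $(1-u)^s+2u$ for $1<s<2$, whose eigenvalues decay with exponent $d-1+2s$ (Bietti and Bach, 2021, Theorem 1). Hence it contains every Sobolev space on the sphere of order greater than $(d+1)/2$, which is the range in which such spaces consist of Lipschitz functions.

The closest works describe the kernels themselves. Huang et al. (2020) show that the deep MLP kernel degenerates to a spike, Hayou et al. (2021) stabilize ResNet kernels by scaling, and Belfer et al. (2021) compute the slope at the peak. Terjék and González-Sánchez (2025) approximate the MLP kernel by an inverse angle, and Chen and Xu (2021) obtain Taylor coefficients at fixed depth by complex analysis. Appendix B uses both ideas, uniformly in the architecture. Balduzzi et al. (2017) compare input gradients at initialization. Hou et al. (2026) show that interpolating noisy labels destroys robustness.

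Our use of a singular weight follows Mayboroda and Maz'ya (2014). They bound derivatives of polyharmonic functions in arbitrary domains, and in odd dimensions this includes the operator whose fundamental solution is $|x|$. Here the operator is nonlocal and the constants must be free of the dimension and depth, so we work directly with kernels.

We write $\lesssim$ and $\asymp$ for inequalities with absolute constants. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite (psd), and $\precsim$ allows an absolute constant. Multiplication by a psd kernel preserves this order. With $(F\otimes F)(x,x')=F(x)F(x')$, the RKHS norm satisfies $\|F\|_K\le1$ if and only if $F\otimes F\preceq K$.

## 3 A Reference Kernel for ResNet and MLP

For $\omega\ge1$ and $\beta\in[\frac13,1]$, define
$$k=S\,\Phi(\delta),\qquad S=1+\beta u,\qquad \delta=\omega\sqrt{1-u^2},\qquad \Phi(\delta)=\sum_{i=1}^3(1+\delta)^{-i}.\tag{4}$$
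The profile $\Phi$ is the limiting shape of the peak of a deep NTK, and $1/\omega$ is its width. The factor $S$ adjusts a second kink, at antipodal inputs. Let
$$\|f\|_\omega=\inf\sum_J(\omega\sqrt J+J)\|T\|_J,$$
so that $\|f\|_{\mathcal B}\le\|f\|_\omega\le2\omega\|f\|_{\mathcal B}$.

**Theorem 1 (Interpolation with the reference kernel).** *For every constant $c\ge0$ and every finite $X$, we have $\mathrm{Lip}(I_X^{k+c}f)\lesssim\|f\|_\omega$.*

The proof is in Appendix A. To bound the gradient at a point $o$, we weight the interpolation equations by the inverse distance to $\pm o$. The resulting quadratic form is still positive, and it controls the gradient at $o$.

Next we match (4) to the NTK. Differentiating (1) gives $\Theta(\pm\cos\theta)=\Theta(\pm1)-c_\pm\theta+o(\theta)$ as $\theta\downarrow0$, where
$$c_+=\frac1\pi\sum_\ell p_\ell(1+\tau_\ell),\qquad c_-=\frac{p_0}\pi D_1(-1).\tag{5}$$
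Only the first block contributes to $c_-$, since $|z_\ell(-1)|<1$ for $\ell\ge1$. By (3), $\sum p_\ell\tau_\ell=\frac12(\tau^2-\sum p_\ell^2)\ge\tau^2/4$. Therefore $c_+\asymp\tau(1+\tau)$ and $0\le c_-\le c_+/2$. Choose
$$\omega=1+\frac\tau{3\pi},\qquad \beta=\frac{c_+-c_-}{c_++c_-},\qquad \beta_0=\frac{c_++c_-}{12\,\omega}.\tag{6}$$
Since $\Phi'(0)=-6$, the kernels $\beta_0k$ and $\Theta$ have the same two kinks. Put
$$\eta=\min(\tau,1),\qquad \gamma_j=(j+1)^{-3/2}\min(j+1,\omega^2).$$

**Lemma 2.** *We have $b_j\gtrsim\eta^2(j+1)^{-3/2}$ for $j\ge0$, and $b_j\lesssim j^{-1/2}$ for $j\ge1$. Moreover, there is $c\ge0$ such that $\Theta-\beta_0(k+c)=\sum_jR_ju^j$ satisfies*
$$R_j^2\lesssim b_j\,\gamma_j/(j+1),\qquad j\ge0 .$$

The proof is in Appendix B. In particular all $b_j$ are positive, so $I_X$ is well defined.

## 4 Comparing the Smoothness of ResNet and MLP Interpolations

### 4.1 Comparing Jacobians on the Worst Training Set

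We measure smoothness and generalization by
$$\Lambda=\sup\mathrm{Lip}(I_Xf),\qquad \Lambda'=\sup\frac{|f(x)-I_Xf(x)|}{\mathrm{dist}(x,X)},$$
where the suprema are over finite nonempty $X$, over $\|f\|_{\mathcal B}\le1$ and over $x\notin X$.

The next lemma, proved in Appendix C, identifies the cost of excessive attenuation. A nearly linear network prefers a steep linear fit of nearly coplanar data to a gentle nonlinear fit.

**Lemma 3.** *Let $d\ge4$, let $f$ be the product of the first three coordinates, and let $\tau$ be below a small absolute constant. There is a finite $X$ with $\pm I_Xf(\pm e_4)\gtrsim1/\tau$.*

**Theorem 4 (Smoothness law).** *For every architecture satisfying (3) and every $d\ge4$,*
$$\Lambda\asymp\Lambda'\asymp\tau+\frac1\tau .$$
*The upper bounds, and the lower bound of order $\tau$, also hold for $d=2,3$.*

*Proof.* Let $\|f\|_{\mathcal B}\le1$, and put $M_j=\sum_i\nu_ix_i^{\otimes j}$. Interpolation is an orthogonal projection in the RKHS, so Lemma 2 gives
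$$\sum_jb_j\|M_j\|_F^2=\|I_Xf\|_\Theta^2\le\|f\|_\Theta^2\lesssim\eta^{-2}.$$
Let $g(x)=\sum_jR_j\langle M_j,x^{\otimes j}\rangle$. By Lemma 2 again,
$$\|g\|_\omega\lesssim\frac1\eta\sum_J(\omega\sqrt J+J)\,J^{-5/4}\min(\sqrt J,\omega)\lesssim\frac\omega\eta\sum_JJ^{-1/4}\lesssim\frac\omega\eta .$$
The function $I_Xf-g=\beta_0\sum_i\nu_i(k+c)(\cdot,x_i)$ equals $f-g$ on $X$. Hence
$$I_Xf=g+I_X^{k+c}(f-g).$$
Theorem 1 now gives $\mathrm{Lip}(I_Xf)\lesssim\|f\|_\omega+\|g\|_\omega\lesssim\omega/\eta\asymp\tau+1/\tau$. Also $\Lambda'\le\Lambda+\sqrt2$, because $f-I_Xf$ vanishes on $X$.

For the lower bounds, take $f\equiv1$ and a single sample. The interpolation falls away from that sample with slope $c_+/(1+\tau)\asymp\tau$. This suffices unless $\tau$ is small, and then Lemma 3 applies. ∎

Every function that agrees with $\langle e_1,\cdot\rangle$ at $\pm e_1$ has Lipschitz constant at least $2/\pi$. So a ResNet with $\tau\asymp1$ is optimal among all interpolation methods, up to an absolute constant. The term $1/\tau$ comes from specially placed inputs, and need not appear on the circle, where Tirer et al. compared $\alpha=0.1$ with $\alpha=0.01$.

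### 4.2 Comparing Jacobians on a Given Training Set

The term $\tau$ does not require specially placed inputs. Let $\mathrm{sd}(y)$ be the empirical standard deviation of the labels $y_i=f(x_i)$, and let $E_X^2=\sum_{i\ne j}(1-\langle x_i,x_j\rangle^2)^{-1}$.

**Theorem 5 (Roughness on every training set).** *For $\tau\ge1$, every $X$ and all labels,*
$$\mathrm{Lip}(I_Xf)\gtrsim\max\Big\{\frac{\tau\|y\|_\infty}N,\ \frac{\tau^2\,\mathrm{sd}(y)}{\tau+E_X}\Big\}.$$

*Proof.* Average the one-sided derivatives of $I_Xf$ at $x_i$ in two opposite directions. The result is $-c_+\nu_i-c_-\tilde\nu_i$, where $\tilde\nu_i$ is the coefficient of $-x_i$ (zero if $-x_i\notin X$). Choosing the largest $|\nu_i|$ gives
$$\mathrm{Lip}(I_Xf)\ge\tfrac12c_+\|\nu\|_\infty.\tag{7}$$
The first bound follows from $\|y\|_\infty\le N(1+\tau)\|\nu\|_\infty$.

By Lemma 2, $|\Theta(u)-b_0|\lesssim(1-u^2)^{-1/2}$. So the Gram matrix minus $b_0\mathbf 1\mathbf 1^\top$ has operator norm $\lesssim\tau+E_X$. This matrix maps $\nu$ to $y$ plus a constant vector, whence $\mathrm{sd}(y)\lesssim(\tau+E_X)\|\nu\|_\infty$. ∎

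For independent uniform inputs and $d\ge4$, we have $\mathbb E\,E_X^2=N(N-1)\frac{d-2}{d-3}\le2N^2$. With probability at least $0.99$, the MLP therefore has slope $\gtrsim\mathrm{sd}(y)L^2/(L+N)$. On the same data, the ResNet with $\alpha=L^{-1/2}$ has slope $\lesssim\|f\|_{\mathcal B}$.

### 4.3 Results for Other Losses and for the Test Error

**Corollary 6 (Convex losses and weight decay).** *Let $\rho:\mathbb R\to\mathbb R$ be convex and minimal at $0$, and let $\lambda>0$. The minimizer $\hat f$ of $\sum_i\rho(g(x_i)-f(x_i))+\lambda\|g\|_\Theta^2$ satisfies $\mathrm{Lip}(\hat f)\le\Lambda\|f\|_{\mathcal B}$.*

*Proof.* Optimality gives $\hat f=\sum\nu_i\Theta(\langle\cdot,x_i\rangle)$ with $\nu_i(y_i-\hat f(x_i))\ge0$. Discard the samples with $\nu_i=0$. Then $(\boldsymbol\Theta+\mathbf D)\nu=y$, where $\boldsymbol\Theta$ is the Gram matrix and $\mathbf D=\mathrm{diag}(\lambda_i)$ with $\lambda_i\ge0$. With $\mathbf k_i(x)=\Theta(\langle x,x_i\rangle)$,
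$$\hat f(x)=-\det\begin{pmatrix}\boldsymbol\Theta+\mathbf D&y\\ \mathbf k(x)^\top&0\end{pmatrix}\Big/\det(\boldsymbol\Theta+\mathbf D).$$
Expand both determinants in the $\lambda_i$. This exhibits $\hat f$ as a convex combination of the functions $I_{X'}f$, $X'\subseteq X$, where $I_\emptyset f=0$. The weights are proportional to $\det\boldsymbol\Theta_{X'}\prod_{x_i\notin X'}\lambda_i$. ∎

This averaging identity is known from determinantal sampling (Mutný et al., 2020).

Let $V_X(x)$ be the posterior variance for the normalized kernel $\Theta/\Theta(1)$. The classical error bound is proportional to $\sqrt{V_X(x)}$, and superconvergence theory doubles the rate in $L^2$ for regular targets (Karvonen et al., 2025). Here the doubling holds at every point and for every training set.

**Corollary 7.** *We have $|f(x)-I_Xf(x)|\lesssim(1+\tau^{-2})\|f\|_{\mathcal B}\,V_X(x)$.*

*Proof.* For $x\notin X$, the Schur complement formula shows that the error equals $(1+\tau)V_X(x)$ times the coefficient of $x$ in $I_{X\cup\{x\}}f$. Bound this coefficient by Theorem 4 and by (7), which holds for all $\tau$. ∎

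## 5 Conclusion

In the NTK regime, a single number determines the worst-case smoothness of ReLU ResNets and MLPs. The law $\tau+1/\tau$ proves that attenuated ResNets are smoother, quantifies the advantage, and explains why the attenuation should be moderate. Appendix D shows that the nonsmooth activation matters: with erf, $\Lambda$ is infinite for both models. We have not treated finite width or intermediate training times.

## Appendix A. Proof for Theorem 1

### A.1 Auxiliary kernel comparisons

Put $\psi=(1+\delta)^{-1}$ and $q_t=q_t(\delta)=(1+t\delta)e^{-t\delta}$. The kernels $e^{-t\delta}$ and $q_t$ have the form $\int_0^\infty e^{-s\delta^2}\rho(s)\,ds$, with respective densities
$$\frac t{2\sqrt\pi}s^{-3/2}e^{-t^2/4s},\qquad \frac{t^3}{4\sqrt\pi}s^{-5/2}e^{-t^2/4s}.$$
Since $\psi^i=\frac1{(i-1)!}\int_0^\infty t^{i-1}e^{-t}e^{-t\delta}dt$, the density of $\psi$ is $\asymp s^{-1/2}(1+s)^{-1}$, and that of $\psi^i$, $i\le6$, is at most a constant times this. Comparing densities gives
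$$\psi^i\precsim\psi\quad(1\le i\le6),\qquad e^{-t\delta}+q_t\precsim(t+1/t)\,\psi.\tag{A.1}$$
The coefficient of $u^{2i}$ in such a mixture is $\omega^{-2}\,\mathbb E\rho(G/\omega^2)$, where $G$ has the Gamma law of shape $i+1$. Consequently the coefficients of $u^j$ in $S\psi$ and in $k$ are $\asymp\gamma_j/\omega$, and
$$S^2\psi\precsim S\psi,\qquad Sk\precsim k,\qquad \sum_{j\sim J}u^j\precsim J\,Sq_{\sqrt J/\omega}.\tag{A.2}$$

### A.2 Weighted positivity

Fix $o\in\mathbb S^{d-1}$ and let $\Omega=\mathbb S^{d-1}\setminus\{\pm o\}$. The matrix $\xi(x)=\frac\omega{\sqrt2}(xx^\top-oo^\top)$ satisfies $\delta=\|\xi-\xi'\|_F$. Here a prime denotes evaluation at $x'$, except that $\Phi'$ is a derivative. Define
$$r=\|\xi\|_F,\quad \hat\xi=\frac\xi r,\quad a=\frac1{1+r},\quad \phi=\frac{\Phi(r)}3,\quad \sigma=r+r',\quad B=\sigma-\delta .$$
The kernel $B$ is psd, because Euclidean distance is of negative type (Schoenberg, 1938). Negative powers of $\sigma$ and $1+\sigma$ are psd on $\Omega$, being mixtures of $e^{-sr}e^{-sr'}$. Expanding $\delta^2=(\sigma-B)^2$ yields the basic identity
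$$P:=\frac{\sigma B}{rr'}=1+P_0,\qquad P_0=\langle\hat\xi,\hat\xi'\rangle+\frac{B^2}{2rr'}\succeq0.\tag{A.3}$$
Therefore $B\succeq rr'/\sigma$ and $B\succeq B^2/(2\sigma)$. Also,
$$\frac{8rr'}{\sigma^3}-\frac1\sigma=\int_0^\infty(1-2sr)(1-2sr')e^{-s\sigma}ds\succeq0,$$
which gives
$$PB=\frac{rr'P^2}\sigma\preceq\frac{8(rr')^2P^2}{\sigma^3}=\frac{8B^2}\sigma\preceq16B.\tag{A.4}$$

Conditioning $\psi$ and $\Phi(\delta)$ on the value at $o$ gives the psd kernels
$$\psi-aa'=\psi\,aa'(B+rr'),\qquad \Gamma=\Phi(\delta)-3\phi\phi' .$$
They vanish when either argument is $\pm o$. Schur complements preserve order, so $\Gamma\precsim\psi-aa'$. Note also that $(aa')^i\preceq\psi^i\precsim\psi$ for $1\le i\le6$.

**Lemma 8.** *On $\Omega$, $\ \sum_{i=1}^3(aa')^i+aa'\psi P_0\precsim\Gamma\,(1/r+1/r')$.*

*Proof.* Write
$$\Gamma=(\psi-aa')\,G+\frac13\sum_{1\le i<j\le3}(a^i-a^j)(a'^i-a'^j),$$
where
$$G=1+(\psi+aa')+\big(\psi^2+\psi aa'+(aa')^2\big)\succeq1+2aa'+3(aa')^2 .$$
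By (A.3) and $\psi(1+\delta)=1$,
$$(\psi-aa')\frac\sigma{rr'}=\psi aa'(P+B+\delta)=aa'\big[1+\psi(P_0+B)\big].$$
So the first part of $\Gamma$ contributes at least $\sum_{i=1}^3i(aa')^i+aa'\psi P_0$.

For a finitely supported signed measure $\mu$ on $\Omega$, let $m_i=\int a^id\mu$. Since $(1-a)/r=a$, the second part contributes the quadratic form $\frac23(2m_1m_2+m_1m_3-m_2^2-2m_3^2)$. Adding $m_1^2+2m_2^2+3m_3^2$ gives
$$\tfrac35m_1^2+\tfrac43\big(m_2+\tfrac12m_1\big)^2+\tfrac53\big(m_3+\tfrac15m_1\big)^2,$$
which is positive definite. ∎

We need one more kernel, which also vanishes at $\pm o$:
$$Y=\psi-\frac1{1+\sigma}=\sum_{m\ge1}\frac{B^m}{(1+\sigma)^{m+1}}\preceq\psi .$$
By (A.4), $PY\preceq16Y$. With $w(s)=1-(1+s)e^{-s}\asymp\min(s^2,1)$,
$$Y\succeq\frac{rr'}{\sigma(1+\sigma)^2}=rr'\int_0^\infty w(s)e^{-s\sigma}ds .$$
Thus $F=r\int_0^\infty\rho(s)e^{-sr}ds$ has $\|F\|_Y^2\le\int\rho^2/w$. The choices $\rho=se^{-s}$, $\rho=w-1_{s>t}$ and $\rho=s1_{s<t}$ give, with $M=t+1/t$,
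$$\|a-a^2\|_Y^2\lesssim1,\qquad \|a^2-e^{-tr}\|_Y^2\lesssim M,\qquad \Big\|\frac{1-q_t(r)}r\Big\|_Y^2\lesssim t^2M.\tag{A.5}$$

### A.3 The weighted seminorm

Let $\nu$ be a finitely supported signed measure, and let $\nu^\circ$ be its restriction to $\Omega$. Put $U_\nu=\int k(\cdot,x')\,d\nu(x')$ and $\|\nu\|=\|U_\nu\|_k$. Define
$$[K]=\iint SK\,d\nu^\circ d\nu^\circ,\qquad W=W(\nu)=\big[\Gamma(1/r+1/r')\big]^{1/2}.$$
By Lemma 8, $W$ is a seminorm. We repeatedly use that $F\otimes F\preceq SK$ implies $|\int F\,d\nu^\circ|\le[K]^{1/2}$. If $K$ vanishes at $\pm o$, then $\nu^\circ$ may be replaced by $\nu$ in $[K]$. Hence Lemma 8 and (A.5) give
$$\begin{aligned}
&[aa']+[(aa')^2P]+[(aa')^3P]+[aa'\psi P_0]\lesssim W^2,\\
&[Y]+[PY]+[\psi-aa']\lesssim\|\nu\|^2,\\
&[\psi]+[\phi\phi'P]\lesssim W^2+\|\nu\|^2 .
\end{aligned}\tag{A.6}$$
For the last term we wrote $a=a^2+(a-a^2)$.

The function $A_\nu(x)=\int S(x,x')\Phi(r')\,d\nu(x')$ is affine. It equals $U_\nu$ at $\pm o$, and $\|A_\nu\|_S\le\sqrt3\|\nu\|$. Since $U_\nu-\phi A_\nu=\int S\Gamma\,d\nu^\circ$, we have
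$$\tfrac12W^2=\int\frac{U_\nu-\phi A_\nu}r\,d\nu^\circ.\tag{A.7}$$

The seminorm controls the atoms at $\pm o$ and the gradient at $o$:
$$|\nu(\{\pm o\})|\lesssim W+|U_\nu(o)|+|U_\nu(-o)|,\qquad \|\nabla U_{\nu^\circ}(o)\|\lesssim\omega W.\tag{A.8}$$
For the first claim, $|U_{\nu^\circ}(\pm o)|\lesssim[\phi\phi']^{1/2}\lesssim W$, and the Gram matrix of $k$ on $\{\pm o\}$ has eigenvalues $6$ and $6\beta$. For the second, let $e$ be a unit tangent vector at $o$. Then
$$\partial_ek(o,x')=\beta\langle e,x'\rangle\Phi(r')-S(o,x')\,\Phi'(r')\,\langle\partial_e\xi(o),\hat\xi'\rangle .$$
Here $\|\partial_e\xi(o)\|_F=\omega$ and $-\Phi'(r)=a(a+2a^2+3a^3)$. The integrals of the two terms are therefore $\lesssim[\phi\phi']^{1/2}$ and $\lesssim\omega[aa'\psi P_0]^{1/2}$.

### A.4 Training sets that contain $\pm o$

Let $X'$ be a finite set containing $o$ and $-o$.

**Lemma 9.** *Let $t\ge1/\omega$, $\|f\|_{Sq_t}\le1$ and $U_\nu=I_{X'}^kf$. Then $W(\nu)\lesssim1+t$.*

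*Proof.* By (A.1), $\|\nu\|\le\|f\|_k\lesssim\sqrt M$. Let $Q=q_t(\delta)-q_t(r)q_t(r')$ be the kernel $q_t$ conditioned at $o$. Splitting the RKHS accordingly, write $f=q_t(r)A+f_0$ with $\|A\|_S\le1$ and $\|f_0\|_{SQ}\le1$. The affine function $A$ equals $f$ at $\pm o$. Since $U_\nu=f$ on $X'$, (A.7) becomes
$$\tfrac12W^2=\int\frac{f_0}r\,d\nu^\circ+\int\frac{q_t(r)-\phi}r\,A\,d\nu^\circ+\int\frac{\phi\,(A-A_\nu)}r\,d\nu^\circ .$$

*First integral.* Substituting $\delta=\sigma-B$ gives
$$Q=e^{-t\sigma}\Big[t\sigma(e^{tB}-1)-\sum_{m\ge2}\frac{m-1}{m!}(tB)^m-t^2rr'\Big]\preceq t^2rr'Pe^{-t\delta}.$$
The kernel $e^{-t\delta}-e^{-t\sigma}$ is $B$ times a psd kernel, and it vanishes at $\pm o$. So (A.4) and (A.1) give $[P(e^{-t\delta}-e^{-t\sigma})]\lesssim M\|\nu\|^2$. By (A.5), $[Pe^{-t\sigma}]\lesssim[(aa')^2P]+M[PY]$. The integral is therefore $\lesssim t(W+M)$.

*Second integral.* We have
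$$\frac{q_t(r)-\phi}r=\frac{3a+2a^2+a^3}3-\frac{1-q_t(r)}r .$$
By (A.5) and (A.6), the integral is $\lesssim W+tM$.

*Third integral.* The affine function $A-A_\nu$ vanishes at $\pm o$. So it equals $\langle v,x\rangle$ with $v\perp o$ and $\|v\|\lesssim\sqrt M$. Direct substitution shows that
$$\frac{\langle v,x\rangle}r=\frac{\sqrt2}\omega\Big(\langle o,x\rangle\,v^\top\hat\xi\,o-\langle v,x\rangle\,o^\top\hat\xi\,o\Big).$$
The integral is therefore $\lesssim\frac{\|v\|}\omega[\phi\phi'P]^{1/2}\lesssim\frac{\sqrt M}\omega(W+\sqrt M)$.

Finally, $tM=1+t^2$ and $\sqrt M/\omega\le M/\omega\le1+t$. Hence $W^2\lesssim(1+t)W+(1+t)^2$. ∎

**Lemma 10.** *Let $h=U_\nu$ interpolate the value $1$ at $o$ and $0$ on the rest of $X'$, and let $H=\|h\|_k$. Then $W(\nu)\lesssim H^2$ and $|\nu(\{-o\})|\lesssim H^2$.*

*Proof.* We have $H\gtrsim1$, since $h(o)=1$ and $k(o,o)\le6$. Put $A=A_\nu$ and $g=\phi A-h=-\int S\Gamma\,d\nu$, so that $\|g\|_{S\Gamma}\le H$. On the support of $\nu^\circ$ we have $h=0$, and hence $g^2=\phi^2A^2$. So (A.7) can be written as
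$$-\tfrac12W^2=\int\frac{\phi A}r\,d\nu^\circ=\int\Big(\frac{g^2}r+\frac{\phi-\phi^2}r\,A+\phi^2\,\frac{A-A^2}r\Big)d\nu^\circ .$$
For the first term, $g^2/r$ has norm at most $H^2$ for the kernel
$$\frac{S^2\Gamma^2}{rr'}\precsim S^2\psi^2(aa')^2\Big(\frac{B^2}{rr'}+2B+rr'\Big)\preceq2S^2\big(aa'\psi^3P_0+\psi^3\big)\precsim S\big(aa'\psi P_0+\psi\big).$$
Its integral is thus $\lesssim H^2(W+H)$.

In the second term, $(\phi-\phi^2)/r$ is a fixed polynomial of degree six in $a$ without constant term. Its integral is $\lesssim H[\psi]^{1/2}\lesssim H(W+H)$.

For the third, $A=\frac12+\langle v,x\rangle$ with $\langle v,o\rangle=\frac12$ and $\|v\|\lesssim H$. Thus $(A-A^2)/r=-\frac{\sqrt2}\omega v^\top\hat\xi v$, and the integral is $\lesssim H^2[aa'\psi P_0]^{1/2}\lesssim H^2W$.

Altogether $W^2\lesssim H^2(W+H)$, so $W\lesssim H^2$. The bound on the atom follows from (A.8). ∎

### A.5 General training sets

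Let $f$ and $t$ be as in Lemma 9, let $\pm o\notin X$, and put $X'=X\cup\{\pm o\}$. Let $h_+$ and $h_-$ be the functions of Lemma 10 for $o$ and $-o$, with norms $H_\pm$. For some scalars $v_\pm$,
$$F:=I_{X'}^kf-I_X^kf=v_+h_++v_-h_- .$$
The number $\langle F,h_\pm\rangle_k$ is the coefficient of $\pm o$ in $I_{X'}^kf$. By Lemma 9 and (A.8), it is $O(1+t)$.

By symmetry, assume $|v_+|\ge|v_-|$. Then $\|F\|_k^2\lesssim(1+t)|v_+|$. The function $\frac12(1+\langle o,\cdot\rangle)F$ equals $v_+h_+$ on $X'$, and its norm is $\lesssim\|F\|_k$ because $Sk\precsim k$. Interpolants have minimal norm, so $|v_+|H_+\lesssim\|F\|_k$. It follows that $|v_+|H_+^2\lesssim1+t$. Lemma 10 also gives $|\langle h_+,h_-\rangle_k|\lesssim H_+^2$, whence
$$|v_-|H_-^2\le|\langle F,h_-\rangle_k|+|v_+|\,|\langle h_+,h_-\rangle_k|\lesssim1+t .$$
By the triangle inequality and Lemmas 9 and 10, the measure of $I_X^kf$ has $W\lesssim1+t$. Now (A.8) bounds the gradient at $o$. The interpolant is continuous and only finitely many $o$ were excluded, so
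$$\mathrm{Lip}(I_X^kf)\lesssim\omega(1+t)\,\|f\|_{Sq_t}.$$

For a general target, let $f_J=\sum_{j\sim J}\langle T_j,x^{\otimes j}\rangle$ and take $t=\sqrt J/\omega$. By (A.2), $\|f_J\|_{Sq_t}\lesssim\sqrt J\|T\|_J$. Summing over $J$ proves the theorem for $c=0$.

For $c>0$, write $I_X^{k+c}f=m+U_\nu$ with $m=c\int d\nu$, so that $U_\nu=I_X^k(f-m)$. Let $U_\mu=I_X^k1$. Then $\int d\nu=\int(f-m)\,d\mu$ and $\int d\mu=\|U_\mu\|_k^2$. Solving for $m$, and using $U_\mu=1$ on $X$, gives
$$|m|\le\frac{|\int f\,d\mu|}{\int d\mu}=\frac{|\langle fU_\mu,U_\mu\rangle_k|}{\|U_\mu\|_k^2}.$$
For every $i$,
$$\sum_{j\sim J,\ j\le i}\gamma_{i-j}\lesssim J(1+\sqrt J/\omega)\,\gamma_i .$$
Indeed, for $i>4J$ all terms are comparable to $\gamma_i$, and otherwise the sum is $\lesssim\min(\sqrt{i+1},\omega)$. So multiplication by $f_J$ has norm $\lesssim\sqrt J(1+\sqrt J/\omega)\|T\|_J$ on the RKHS of $k$. Hence $\omega|m|\lesssim\|f\|_\omega$, and the case $c=0$ applied to $f-m$ completes the proof. ∎

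## Appendix B. Proof for Lemma 2

We replace $u$ by a complex variable $z$ with $|z|<1$. The functions $\kappa_0,\kappa_1,z_\ell,D_\ell$ have nonnegative Taylor coefficients that sum to one, and $\kappa_1'=\kappa_0$. In this appendix $\succeq$ compares coefficients.

The function $\kappa_1(v)-v$ is positive and decreasing on $[0,1)$, so (1) gives $z_\ell(0)\ge\tau_\ell\big(\kappa_1(z_\ell(0))-z_\ell(0)\big)$. Thus $z_\ell(0)\to1$ as $\tau_\ell\to\infty$, uniformly in the architecture. We also have
$$z_\ell(0)\gtrsim\min(\tau_\ell,1),\quad z_\ell'(0)\ge2^{-\tau_\ell},\quad |z_\ell-z|\le2\tau_\ell,\quad |1-z_\ell|\le2(1-z_\ell(0)).\tag{B.1}$$
Put $R=\Theta-\beta_0k$, and note that $\beta_0\asymp\eta\omega$. We first bound $R''$.

### B.1 Estimates near $z=1$

Write $z_\ell=\cos\theta_\ell$ and $\zeta_\ell=3\pi/\theta_\ell$, with $\theta=\theta_0$ and $\zeta=\zeta_0$. The recursion reads
$$\cos\theta_{\ell+1}=\cos\theta_\ell+\frac{p_\ell}\pi(\sin\theta_\ell-\theta_\ell\cos\theta_\ell).$$
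So $\theta_{\ell+1}=\theta_\ell-p_\ell\theta_\ell^2/(3\pi)+O(p_\ell|\theta_\ell|^3)$ is holomorphic on a fixed disc about $0$. Equivalently,
$$\zeta_{\ell+1}=\zeta_\ell+p_\ell+p_\ell e_\ell(\zeta_\ell),\qquad |e_\ell(\zeta)|\lesssim|\zeta|^{-1},\quad |e_\ell'(\zeta)|\lesssim|\zeta|^{-2}.$$
For a small absolute $\epsilon$, let
$$\mathcal D=\{|\theta|<\epsilon,\ |\arg\theta|<\pi/3\}\cup\{|\theta|<\epsilon/\omega\}.$$
On $\mathcal D$, induction gives $|\zeta_\ell-\zeta-\tau_\ell|\le\tau_\ell/10$ and $|\zeta_\ell|\asymp|\zeta|+\tau_\ell$. Thus $\Theta$ continues holomorphically in $\theta$ to $\mathcal D$, and $\sum p_\ell|\zeta_\ell|^{-2}\lesssim1/|\zeta|$. The function $\Delta=\zeta_L-\zeta-\tau$ satisfies
$$|\Delta|\lesssim\frac\tau{|\zeta|},\qquad \frac{d\Delta}{d\zeta}=\prod_\ell\big(1+p_\ell e_\ell'(\zeta_\ell)\big)-1=O\Big(\frac1{|\zeta|}\Big).\tag{B.2}$$

The factors of $D_\ell$ are $1-3p_i/\zeta_i=(\zeta_i/\zeta_{i+1})^3(1+O(p_i|\zeta_i|^{-2}))$. Hence $D_\ell=(\zeta_\ell/\zeta_L)^3(1+O(1/|\zeta|))$. By (1), $V_\ell=\Theta_\ell-\zeta_\ell/4$ obeys
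$$V_{\ell+1}=(1-3p_\ell/\zeta_\ell)V_\ell+O(p_\ell/|\zeta_\ell|).$$
Since $\sum p_\ell|\zeta_\ell|^2/|\zeta_L|^3\lesssim1$, we get $V_L=-\zeta^4/(4\zeta_L^3)+O(1)$. By (B.2), replacing $\zeta_L$ by $\zeta+\tau$ in this fraction costs $O(1)$. Therefore, on $\mathcal D$,
$$\Theta=\frac\tau4\Big(1+\Phi\big(\tfrac{\tau\theta}{3\pi}\big)\Big)+\frac\Delta4+O(1),\qquad D_0=O(1).\tag{B.3}$$
So far only $p_\ell\in[0,1]$ was used. Cauchy's estimates and (B.2) have the following consequence.

(∗) On each fixed compact subset of the sector $\{0<|\theta|<\epsilon,\ |\arg\theta|<\pi/3\}$, the function $D_0$ and the first two derivatives of $D_0$ and $\Theta$ are bounded, uniformly over all architectures.

By (5) and (6), $\beta_0(1+\beta)=\tau/4+O(1)$. On $\mathcal D$, the arguments $\omega\sin\theta$ and $\tau\theta/(3\pi)$ differ by $O(|\theta|+\omega|\theta|^3)$. Between them, $|\Phi|\lesssim(1+\omega|\theta|)^{-1}$ and $|\Phi'|\lesssim(1+\omega|\theta|)^{-2}$. So $\beta_0k=\frac\tau4\Phi(\frac{\tau\theta}{3\pi})+O(1)$, and
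$$R=(\tau+\Delta)/4+O(1)\quad\text{on }\mathcal D.$$

Points of the unit disc have $|\arg\theta|<\pi/4$. For $|\theta|\le\epsilon/3$, Cauchy's estimates on discs of radius comparable to $|\theta|$, together with (B.2), give $|R''(z)|\lesssim|\theta|^{-4}$.

On the disc $|\theta|<\epsilon/\omega$ we have $R-\tau/4=O(1)$. If $\tau\le1$, then (2) also gives $R-\cos\theta=O(\tau)$ there. The kinks match, so $dR/d\theta=0$ at $0$. Hence $R$ is an affine function of $\cos\theta$ plus a holomorphic remainder $O(\eta\omega^3|\theta|^3)$. It follows that $|R''(z)|\lesssim\eta\omega^3/|\theta|$ for $|\theta|\le\epsilon/(2\omega)$. When $\tau\le1$, this range includes $|\theta|\le\epsilon/3$. In all cases,
$$|R''(z)|\lesssim E(z):=\eta\min\big(|1-z^2|^{-2},\ \omega^3|1-z^2|^{-1/2}\big)\qquad\text{for }|\theta|\le\epsilon/3.\tag{B.4}$$

### B.2 Estimates on the rest of the disc

Now $|1-z|\gtrsim1$. By (B.1) there is an absolute $\tau^*\ge1$ such that $\tau_m\ge\tau^*$ forces $|\theta_m|\le\epsilon/3$. Let $m$ be the first index with $\tau_m\ge\tau^*$, or $m=L$ if there is none. Then $\tau_m\asymp\eta$.

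For $\ell\le m$, positivity of the coefficients gives
$$\mathrm{Re}(1-z_\ell)\ge z_\ell'(0)\,\mathrm{Re}(1-z)\gtrsim1,\qquad \mathrm{Re}(1+z_\ell)\ge2z_\ell(0)\gtrsim\tau_\ell .$$
With (B.1), the latter implies $|1+z_\ell|\gtrsim d_\ell:=|1+z|+\tau_\ell$. We have $|z_\ell'|\le1$ and $|z_\ell''|\le\sum_{i<\ell}p_i|\kappa_0'(z_i)|\lesssim\eta d_0^{-1/2}$. Hence $F_\ell=\kappa_0(z_\ell)$ and $G_\ell=\kappa_1(z_\ell)$ satisfy
$$|F_\ell'|\lesssim d_\ell^{-1/2},\quad |F_\ell''|\lesssim d_\ell^{-3/2}+\eta(d_\ell d_0)^{-1/2},\quad |G_\ell'|\le1,\quad |G_\ell''|\lesssim d_0^{-1/2}.$$
By (3), $\tau_{\ell+1}\le2\tau_\ell$ for $\ell\ge1$, so
$$\sum_{1\le\ell<m}p_\ell\tau_\ell^{-1/2}\lesssim\sqrt\eta.\tag{B.5}$$

Let $\tilde\Theta$ and $\tilde D$ be the functions $\Theta$ and $D_0$ of the network formed by blocks $m,\dots,L-1$. By (2),
$$\Theta=\tilde\Theta(z_m)+\tilde D(z_m)(\Theta_m-z_m).\tag{B.6}$$
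If $m<L$, then $\eta=1$ and (∗) applies to $\tilde\Theta$ and $\tilde D$ at $z_m$. If $m=L$, then $\Theta=\Theta_m$.

Differentiate twice, using (2) for $\Theta_m$. Each $F_\ell$ or $G_\ell$ carries a factor $p_\ell$ and occurs at most once in each product. The cross terms $p_\ell p_iF_\ell'F_i'$ have $\ell\ne i$, so by (B.5) they sum to $O(\eta d_0^{-1/2})$. We obtain
$$\Theta''=p_0\,zD_1(z)\,\kappa_0''(z)+O\Big(\eta d_0^{-1/2}+\sum_{1\le\ell<m}p_\ell d_\ell^{-3/2}\Big).$$
The same bounds give $|D_1'|\lesssim1$. Since $\kappa_0''=\frac z\pi(1-z^2)^{-3/2}$, the main term is $c_-(1-z^2)^{-3/2}+O(\eta d_0^{-1/2})$. With $s=\sqrt{1-z^2}$, this says that $(\Theta+c_-s)''$ is bounded by the error term above.

For the reference kernel,
$$\beta_0k+c_-s=\frac{c_-}{6\omega}\big(\Phi(\omega s)+6\omega s\big)+\beta_0\beta(1+z)\Phi(\omega s).$$
Here $c_-\lesssim\eta$, $\mathrm{Re}\,s>0$, $|1+z|\asymp|s|^2$, and the first bracket has no linear term in $s$. Differentiating, both summands have second $z$-derivative $\lesssim\eta\min(|s|^{-3},\omega^2|s|^{-1})\lesssim E(z)$. Together with (B.4), this proves that on the whole disc
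$$|R''(z)|\lesssim E(z)+\sum_{1\le\ell<m}p_\ell\big(|1+z|+\tau_\ell\big)^{-3/2}.\tag{B.7}$$

### B.3 Computing the coefficients

For $j\ge2$, apply Cauchy's formula to $R''$ on $|z|=1-1/j$. The integral of $E$ is $\lesssim\eta\min(j,\omega^2)$. By (B.5), the integral of the sum in (B.7) is $\lesssim\min(\eta\sqrt j,\sqrt\eta)$. Dividing by $j(j-1)$ gives
$$|R_j|\lesssim\eta\gamma_j\min\big(1,(\eta j)^{-1/2}\big),\qquad j\ge2.\tag{B.8}$$
The coefficients of $\beta_0k$ are $\asymp\eta\gamma_j$ by Appendix A.1. Hence $b_j\lesssim j^{-1/2}$ for $j\ge2$. Also $b_1\le\Theta'(\cos(\epsilon/3))\lesssim1$ by (∗). We claim that
$$b_0\gtrsim\eta,\qquad b_1\gtrsim1,\qquad b_j\gtrsim\eta\gamma_j\min(1,\eta j)\quad(j\ge2).\tag{B.9}$$
By (B.8) this holds when $\eta j\ge M_0$, for an absolute integer $M_0\ge2$. Suppose that $\eta j<M_0$.

If $\tau\le4$, then (2) gives $b_0\gtrsim\tau$ and
$$\Theta\succeq zD_0\succeq2^{-\tau}z\Big(1+\frac1\pi\sum_\ell p_\ell\arcsin\big(z_\ell(0)+2^{-\tau}z\big)\Big).$$
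So $b_1\gtrsim1$. The coefficients of $\arcsin$ at odd orders $i$ are $\asymp i^{-3/2}$, and $2^{-\tau j}\gtrsim1$. For even $j\ge2$, the order $i=j-1$ gives $b_j\gtrsim\tau j^{-3/2}$. For odd $j$, the order $i=j$ gives $b_j\gtrsim j^{-1/2}\sum p_\ell\tau_\ell\gtrsim\tau^2j^{-1/2}$.

If $\tau>4$, use (B.6) with an index $m$ such that $\tau_m\in[1,2]$. The remaining blocks satisfy (3), so the coefficient of order $M_0$ in $\tilde\Theta$ is $\gtrsim1$. Induction in (1) gives $\Theta_m\succeq z_m$. Therefore $\Theta$ dominates an absolute multiple of $z_m^{M_0}$, whose coefficients of orders $0,\dots,M_0$ are $\gtrsim1$ by (B.1). This proves (B.9).

The lower bound on $b_j$ in the lemma follows from (B.9). For $j\ge2$, (B.8) and (B.9) give $R_j^2\lesssim b_j\gamma_j/j$. Also $R_1^2\lesssim1\lesssim b_1$. Finally, take $c=\max(R(0),0)/\beta_0$. The remaining constant coefficient has modulus at most $\beta_0k(0)\lesssim\eta\lesssim\sqrt{b_0}$. ∎

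## Appendix C. Proof for Lemma 3

Let $\tau\le1$. For $u,v\in[-1,1]$ we have $|\kappa_0(v)-\kappa_0(u)|\le|v-u|/\sqrt{1-u^2}$. So (2) and (B.1) give
$$\Theta(u)=(1-\tau)u+\tau\big(u\kappa_0(u)+\kappa_1(u)\big)+O\big(\tau^2/\sqrt{1-u^2}\big).$$
The main term is $u$ plus an even function. Write $\Theta=b_1u+\Theta^*$. The kernel $\Theta^*$ is psd. Since $2^{-\tau}\le b_1\le1+\tau$, we have $|1-b_1|\lesssim\tau$ and $\Theta^*(1)\lesssim\tau$.

Let $\varepsilon=C_0\tau$, where $C_0$ is a large absolute constant and $C_0^2\tau\le1$. For $v\in\mathbb S^2$ put
$$x(v)=(\varrho v,\ \varepsilon\varrho^3v_1v_2v_3,\ 0,\dots,0),$$
with $\varrho\in[\frac12,1]$ chosen so that $\|x(v)\|=1$. On this surface, $f$ coincides with the linear function $\langle e_4,\cdot\rangle/\varepsilon$.

Let $\lambda$ be the image of $\mathrm{sign}(v_1v_2v_3)\,dv$, where $dv$ is the uniform probability measure. By symmetry, $\lambda$ annihilates even functions and $\int x\,d\lambda=\varepsilon c_0e_4$, where $c_0=\int f\,d\lambda\asymp1$. Since $\|x(v)\pm x(v')\|\gtrsim\|v\pm v'\|$, we have $\iint(1-u^2)^{-1/2}d|\lambda|\,d|\lambda|\lesssim1$. Therefore
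$$\iint\Theta^*d\lambda\,d\lambda\lesssim\tau\varepsilon^2+\tau^2\lesssim\tau^2 .$$

Approximate $\lambda$ weakly by finitely supported measures $\tilde\lambda$ on the surface, of total variation at most one, and let $X$ be the support of $\tilde\lambda$. By minimality, $\|I_Xf\|_\Theta\lesssim1/\varepsilon$. So $I_Xf=\langle w,\cdot\rangle+f^*$ with $\|w\|+\|f^*\|_{\Theta^*}\lesssim1/\varepsilon$. Integrating against $\tilde\lambda$ gives
$$c_0=\varepsilon c_0w_4+O(\tau/\varepsilon)+o(1),$$
where $o(1)\to0$ as the approximation improves. For large $C_0$ and a fine enough approximation, $w_4\ge1/(2\varepsilon)$. Finally, $\sup|f^*|\lesssim\sqrt\tau/\varepsilon$. For small $\tau$ we conclude that $\pm I_Xf(\pm e_4)\ge1/(4\varepsilon)$. ∎

## Appendix D. The Case of ERF Nonlinearities

Tirer et al. (2021) saw no distinction between the two models with erf activations, and suggested that a nonsmooth activation is required. The erf NTKs are smooth on $[-1,1]$ and are not polynomials, so the following applies to both models.

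**Proposition 11.** *If a psd kernel $\sum_jb_ju^j$, $b_j\ge0$, is smooth on $[-1,1]$ and is not a polynomial, then $\Lambda=\infty$. Training sets of three points suffice.*

*Proof.* Work on a great circle with angle $\theta$ measured from $e_1$, and take $X=\{0,\pm\varepsilon\}$. Express the interpolation conditions by divided differences. As $\varepsilon\to0$, their Gram matrix converges to that of the functionals $g(0),g'(0),g''(0)$. The limit is invertible, since the kernel has infinitely many nonzero Fourier coefficients. So for smooth $f$ the interpolants converge pointwise to $f(0)g_0+f'(0)g_1+f''(0)g_2$, where the $g_i$ are fixed smooth functions and $g_2''(0)=1$.

The target $f=J^{-1}\sum_{j\sim J}\langle e_1,x\rangle^j$ has $\|f\|_{\mathcal B}\le\sqrt J$, $f(0)=1$, $f'(0)=0$ and $|f''(0)|\ge J-1$. Hence
$$\Lambda\ge\frac{(J-1)\,\mathrm{Lip}(g_2)-\mathrm{Lip}(g_0)}{\sqrt J}\longrightarrow\infty .\qquad ∎$$
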